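# A Short Proof that Physarum Dynamics Solve Semi-Definite Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The slime mold *Physarum polycephalum* has inspired differential equations that solve optimization problems. Gao, Kamkari, Karrenbauer, Mehlhorn and Sharifi gave such an equation for positive semi-definite programs. Their main theorem says that it follows a central path to the optimum from every strictly feasible starting point. We give a short, self-contained proof. Three substitutions into one trace identity show that the trajectory stays positive definite forever, that it is the central path, and that its optimality gap is $O(1/t)$. A formal differentiation then shows that it converges to a single optimal matrix, without the real algebraic geometry on which this step usually rests.

## 1 Introduction

The slime mold *Physarum polycephalum* finds short paths through a maze [1]. A differential equation modeling this behavior was given in [2], and a directed version of it solves linear programs with positive costs [3, 4]. Gao, Kamkari, Karrenbauer, Mehlhorn and Sharifi [5] carried the idea over to semi-definite programs (SDPs) with two dynamics. Their results on the *first ansatz* are conditional. Their main theorem [5, Theorems 2.4 and 5.4] states that the *second ansatz* solves every positive SDP from every strictly feasible starting point. That theorem is the subject of this paper.

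**Positive SDP.** Let $S_n$ be the space of real symmetric $n\times n$ matrices, with inner product $\langle U,W\rangle=\operatorname{tr}(UW)$ and the associated norm. Given $C,A_1,\dots,A_m\in S_n$ and $b\in\mathbb R^m$, consider

$$\min\{\langle C,X\rangle:\ \langle A_\ell,X\rangle=b_\ell\ \ \forall \ell\in[m],\ \ X\succeq0\}.\tag{1}$$

The program is *positive* if $C\succ0$, which we assume throughout. A matrix in $S_n$ is *linearly feasible* if it satisfies the $m$ equations, and *feasible* if it is also positive semi-definite. We do not assume that the $A_\ell$ are linearly independent, that the optimum is unique, or that strict complementarity holds.

**Related Work.** The proof in [5] first establishes feasibility and descent by projection arguments. It then keeps the trajectory inside the cone by estimating the derivative of $\ln\det X$. Finally, it differentiates the Lagrange conditions of the central path. The existence, differentiability and convergence of that path are taken as known.

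The second ansatz is the affine scaling flow, which has a longer history. For linear programs, Bayer and Lagarias [6] straightened its trajectories by Legendre coordinates and showed that they are algebraic, and Adler and Monteiro [7] studied their limits. A matrix version is due to Faybusovich [8]. General barriers are treated in [9, 10, 11].

The closest earlier work, and the shortest route we know, is that of Alvarez, Bolte and Brahic [10]. For any barrier of Legendre type, they integrate the flow and identify it with a central path [10, Section 3.3]. They prove global existence by a blow-up argument with two lemmas on normal cones [10, Theorem 4.1]. They prove convergence of the objective value with a Bregman distance as Lyapunov function [10, Proposition 4.1].

Convergence of the matrix itself is a separate matter. The corresponding results in [10] require a linear program or a barrier that is finite on the boundary. For the central path of an SDP, Halická, de Klerk and Roos [12] showed that the limit need not be the analytic center of the optimal set, and proved that a limit exists using the curve selection lemma; see also [13]. Later accounts use the theorem that bounded semi-algebraic curves have limits [14, 15].

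**Our contribution.** We start from the integrated equation of [6, 10] and shorten what comes after it.

| Step | Earlier route | This paper |
|---|---|---|
| Existence for all time | descent, blow-up, two normal cone lemmas [10] | put $Y=F$ in identity (6) |
| Convergence of the value | Bregman Lyapunov function [10] | drop two nonnegative terms in (6) |
| Convergence of the matrix | curve selection or semi-algebraic structure theory [12, 14, 15] | differentiate (5) formally |

The ingredients are classical. The orthogonality behind (6) is the usual way to bound a central path that is already known to exist [16, Lemma 3.2]. We apply it to the local solution of the differential equation, where it also yields existence. The formal differentiation is the Jacobian criterion for algebraic field extensions [17, Chapter VIII, §5]. We have not seen it used for this purpose, and we prove the part we need. The only result we quote is the basic existence theorem for ordinary differential equations.

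**Organization of the paper.** Section 2 defines the dynamic and states the theorem. Section 3 derives the trace identity. Section 4.1 proves soundness, and Section 4.2 proves convergence.

## 2 Overview

**Second Ansatz.** Let $\vec M$ denote the vector of stacked columns of a matrix $M$, and let $\mathcal A$ be the matrix with rows $\vec A_\ell^{\,T}$. The dynamic of [5] is

$$\vec{\dot X}=-\big(I-G\mathcal A^T(\mathcal AG\mathcal A^T)^\dagger\mathcal A\big)G\vec C,\qquad G=X\otimes X,\tag{2}$$

where $\dagger$ denotes the Moore–Penrose inverse. Given a feasible $F\succ0$, the point of the *central path* at time $t\ge0$ is the minimizer of

$$\Phi_t(Y)=\langle F^{-1}+tC,\,Y\rangle-\ln\det Y\tag{3}$$

over all feasible $Y\succ0$.

**Theorem 2.1.** *Let $F\succ0$ be feasible for the positive SDP (1). Then:*

1. *The dynamic (2) has a unique solution with $X(0)=F$. It exists, is feasible and is positive definite for all $t\ge0$.*
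2. *For every $t\geq 0$, $X(t)$ is the unique minimizer of (3).*
3. *For every feasible $Y$ and every $t>0$,*
$$\langle C,X(t)\rangle-\langle C,Y\rangle\le\frac{n+\langle F^{-1},Y\rangle}{t}.$$
4. *The limit $\lim_{t\to\infty}X(t)$ exists and is an optimal solution of (1).*

This contains [5, Theorem 5.4], whether convergence to the optimum is read as convergence of the value or of the matrix. The first statement is proved as Theorem 4.1, the second and third as Theorem 4.2, and the fourth as Theorem 4.4.

We use the following standard fact [18, Chapter 1].

> A real-analytic vector field on an open subset $U$ of a Euclidean space has, from each starting point, a unique maximal solution $[0,T)\to U$. This solution is real-analytic. If it stays in a compact subset of $U$, then $T=\infty$.

We also use that $\langle U,W\rangle\geq0$ for $U,W\succeq0$.

## 3 A Trace Identity for the SDP Physarum Dynamic

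**The velocity.** Let $V=\{H\in S_n:\langle A_\ell,H\rangle=0\ \forall\ell\}$ and $L=\mathcal AG\mathcal A^T$. The matrix $G$ acts as $M\mapsto XMX$, so (2) reads

$$\dot X=-X\Big(C-\sum_\ell p_\ell A_\ell\Big)X,\qquad p=L^\dagger\mathcal AG\vec C.\tag{4}$$

For $X\succ0$ we have $G\succ0$, so $L$ has kernel $\ker\mathcal A^T$ and image $\operatorname{im}\mathcal A$. Hence $Lp=\mathcal AG\vec C$, which says that $\dot X\in V$. Moreover, $L^\dagger=(L+\Pi)^{-1}-\Pi$, where $\Pi$ is the constant orthogonal projection onto $\ker\mathcal A^T$. The velocity is therefore analytic on the positive definite cone.

Let $X(t)$, $0\le t<T$, be the maximal solution in that cone with $X(0)=F$.

**Lemma 3.1.** *For $0\le t<T$, the matrix $X=X(t)$ satisfies*

$$\langle A_\ell,X\rangle=b_\ell\quad\forall \ell,\qquad\qquad\langle X^{-1},H\rangle=\langle F^{-1}+tC,H\rangle\quad\forall H\in V.\tag{5}$$

*Consequently, for every linearly feasible $Y$,*

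$$\boxed{\ \langle F^{-1}+tC,\;Y-X\rangle=\langle X^{-1},Y\rangle-n.\ }\tag{6}$$

*Proof.* Both equations in (5) hold at $t=0$. The first persists because $\dot X\in V$. The second persists because, by (4),

$$\frac{d}{dt}X^{-1}=-X^{-1}\dot XX^{-1}=C-\sum_\ell p_\ell A_\ell,$$

and every $A_\ell$ is orthogonal to $H$. To obtain (6), fix $t$ and take $H=Y-X$. ∎

## 4 Second Ansatz

### 4.1 Soundness of the Second Ansatz

Comparing the trajectory with its starting point bounds $X$ and $X^{-1}$ at once.

**Theorem 4.1.** *We have $T=\infty$. Thus $X(t)$ is feasible and positive definite for all $t\ge0$.*

*Proof.* Let $\lambda_1,\dots,\lambda_n>0$ be the eigenvalues of $F^{-1/2}XF^{-1/2}$. With $Y=F$, identity (6) becomes

$$\sum_i\Big(\lambda_i+\frac1{\lambda_i}\Big)=\langle F^{-1},X\rangle+\langle X^{-1},F\rangle=2n+t\langle C,F\rangle-t\langle C,X\rangle.$$

If $T<\infty$, the right side is at most $\kappa=2n+T\langle C,F\rangle$. Then $\kappa^{-1}F\preceq X(t)\preceq\kappa F$ on $[0,T)$. This confines the solution to a compact subset of the positive definite cone, so $T=\infty$, a contradiction. ∎

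### 4.2 Convergence of the Second Ansatz

**Central path and objective value.** Next we compare the trajectory with an arbitrary feasible point.

**Theorem 4.2.** *For every $t\ge0$, $X(t)$ is the unique minimizer of $\Phi_t$ over the feasible positive definite matrices. Moreover, every feasible $Y$ satisfies*

$$t\,\langle C,X(t)-Y\rangle\le n+\langle F^{-1},Y\rangle.\tag{7}$$

*Proof.* Let $Y\succ0$ be feasible, and let $\mu_1,\dots,\mu_n>0$ be the eigenvalues of $X^{-1/2}YX^{-1/2}$. By (6),

$$\Phi_t(Y)-\Phi_t(X)=\langle X^{-1},Y\rangle-n-\ln\det(X^{-1}Y)=\sum_i(\mu_i-1-\ln\mu_i).$$

The sum is positive unless every $\mu_i$ equals $1$, that is, unless $Y=X$.

For any feasible $Y$, rearranging (6) gives

$$t\langle C,X-Y\rangle=n+\langle F^{-1},Y\rangle-\langle F^{-1},X\rangle-\langle X^{-1},Y\rangle,$$

and the last two inner products are nonnegative. ∎

So the dynamic is the central path, and its objective value tends to the optimal value.

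**The limit point.** It remains to exclude that the trajectory oscillates between different optimal solutions. An oscillating entry would be algebraically independent of $t$. We could then differentiate (5) with respect to that entry while holding $t$ fixed. But at a fixed time, (5) leaves no direction in which $X$ can move.

To make this precise, recall that a *derivation* is an additive map $D$ with $D(uv)=u\,Dv+v\,Du$. The following textbook lemma [17, Chapter VIII, §5] is implicit differentiation in algebraic form.

**Lemma 4.3.** *Let $K$ be a finitely generated extension of a field $k$ of characteristic zero. Every derivation $D:k\to K$ extends to a derivation $K\to K$.*

*Proof.* We adjoin the generators one at a time, so it suffices to extend $D$ to $k(z)$ for one $z\in K$. For a polynomial $g$ over $k$, let $g^D$ be the result of applying $D$ to its coefficients. Put

$$D(g(z))=g^D(z)+g'(z)\,w.$$

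If $z$ is transcendental over $k$, take $w=0$. If $z$ has minimal polynomial $q$, then $q'(z)\neq0$, and we take $w=-q^D(z)/q'(z)$, so that the right side vanishes whenever $q$ divides $g$. In both cases $D$ is well defined on $k[z]$ and obeys the sum and product rules. The quotient rule extends it to $k(z)$. ∎

**Theorem 4.4.** *As $t\to\infty$, $X(t)$ converges to an optimal solution of (1).*

*Proof.* By (7) with $Y=F$, the value $\langle C,X(t)\rangle$ is bounded as $t\to\infty$. Since $C\succ0$, so is $X(t)$. If the limit exists, it is feasible, and it is optimal by (7).

Suppose that some entry $x(t)$ of $X(t)$ has no limit. Then $x$ takes each value $c$ strictly between $\liminf x$ and $\limsup x$ infinitely often. If a real polynomial $P$ satisfies $P(t,x(t))\equiv0$, then $P(\cdot,c)$ has infinitely many roots for each such $c$, and hence $P=0$. Thus the functions $t$ and $x$ are algebraically independent over $\mathbb R$.

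The real-analytic functions on $(0,\infty)$ have no zero divisors, so their quotients form a field. Let $K$ be the subfield generated over $\mathbb R$ by $t$ and the entries of $X$. By Lemma 4.3, the partial derivative $\partial/\partial x$ on $\mathbb R(t,x)$ extends to a derivation $D$ of $K$. It vanishes on $\mathbb R(t)$, and $Dx=1$.

Let $D$ act on matrices entrywise. From $XX^{-1}=I$ we get $D(X^{-1})=-X^{-1}(DX)X^{-1}$. Applying $D$ to (5) therefore gives

$$\langle A_\ell,DX\rangle=0\quad\forall\ell,\qquad\qquad\langle X^{-1}(DX)X^{-1},H\rangle=0\quad\forall H\in V.$$

Evaluate these equations at a time when none of the finitely many denominators in $DX$ vanishes, and let $H_0\in S_n$ be the value of $DX$ at that time. The first equation says that $H_0\in V$. The second, with $H=H_0$, says that $\|X^{-1/2}H_0X^{-1/2}\|^2=0$. So $H_0=0$, although one of its entries is $Dx=1$. This is a contradiction. ∎

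This completes the proof of Theorem 2.1.

**Descent and equilibrium.** The proof did not use the remaining properties of the second ansatz stated in [5, Corollary 5.3]. They follow from the same equations.

**Corollary 4.5.** *We have $\frac{d}{dt}\langle C,X\rangle\le0$, with equality exactly when $\dot X=0$. Moreover, $\|\dot X(t)\|=O(1/t)$.*

*Proof.* Put $W=X^{-1/2}\dot XX^{-1/2}$. Since $\dot X\in V$, equation (4) gives

$$\langle C,\dot X\rangle=\Big\langle C-\sum_\ell p_\ell A_\ell,\ \dot X\Big\rangle=-\|W\|^2,$$

which is the first claim. Taking $H=\dot X$ in (5) now gives

$$t\|W\|^2=\langle F^{-1}-X^{-1},\dot X\rangle=\langle X^{1/2}F^{-1}X^{1/2}-I,\ W\rangle.$$

As $X$ is bounded, the Cauchy–Schwarz inequality yields $\|W\|=O(1/t)$. The same bound follows for $\dot X=X^{1/2}WX^{1/2}$. ∎
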